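\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}

\begin{document}

\begin{frontmatter}

\title{On the strength of the general clique inequalities: a constant
integrality gap for metric $K$-partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $K$-partitioning problem, $n$ vertices are divided into $K$
clusters and the total weight of the edges inside the clusters is
minimized. We prove that, for metric weights, the general clique
inequalities on $K+1$ to $2K-1$ vertices and the nonnegativity
constraints give a linear relaxation whose integrality gap is bounded
independently of $n$ and $K$. The same holds for squared Euclidean
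weights. The main tool is an approximate converse of the second
Bonferroni inequality in metric spaces. We also show that a family of
such inequalities with a constant gap can be generated in randomized
polynomial time, and we determine which clique sizes are needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Given a complete graph with weighted edges and an integer $K$, the
$K$-partitioning problem asks for a partition of the vertices into $K$
clusters of least total internal weight. For general nonnegative weights
it contains graph coloring, and for $K\geq3$ no constant approximation
ratio is possible unless P${}={}$NP~\cite{SG}. In clustering
applications the weights are often distances or squared distances. The
problem is then known as min-sum $K$-clustering.

Exact methods rely on lower bounds from linear relaxations. The edge
formulation was studied by Gr\"otschel and Wakabayashi~\cite{GW} for a
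free number of clusters. Chopra and Rao~\cite{CR} bounded this number
and introduced the \textit{general clique inequalities}, which state
that a large set of vertices must contain many edges internal to the
clusters. Ales, Knippel and Pauchet~\cite{AKP} fixed the number of
clusters by means of representative variables and studied five families
of facets. In their experiments with random nonnegative weights, one
family is far more effective than the others when $K$ is small compared
with $n$. For $n=20$ and $K=2$, the general clique inequalities raise
the bound by $1187\%$ on average, against $25\%$ for the $2$-partition
inequalities and $4\%$ for the $2$-chorded cycle inequalities.

These observations raise the question of whether this one family always
brings the bound close to the optimum. We show that for metric weights
it does, up to a constant factor, for all $n$ and $K$. No other
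constraint than nonnegativity is required, and it is enough to use sets
of $K+1$ to $2K-1$ vertices. These are the sizes for which the
inequalities can define facets in~\cite{AKP}. In contrast, the
formulation of~\cite{AKP} with its four other families has a gap of at
least $n/(2K)$ on metric instances. We know of no earlier constant bound
on the gap of a linear relaxation in the edge variables for this
problem. Our constant is large and we have not tried to optimize it.

The closest earlier guarantees concern approximation algorithms. For
fixed $K$, the metric problem has a $2$-approximation~\cite{GH} and an
approximation scheme~\cite{FKKR}. For arbitrary $K$, tree embeddings
give the ratios $O(\log^{1+\varepsilon}n)$~\cite{BCR} and
$O(\log n)$~\cite{BFSS}. Constant ratios were obtained by Bartal,
Charikar and Raz~\cite{BCR} with $O(K)$ clusters, and by Banerjee,
Ostrovsky and Rabani~\cite{BOR} when a small fraction of the vertices
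may be discarded. The squared Euclidean case is discussed
in~\cite{BOR,KLRSZ}. The relaxations behind these results have variables
for centers or for whole clusters, and give no information on the
general clique inequalities.

Our proof has two parts. The first one, which is the main contribution,
converts any dual solution of the relaxation with one variable per
cluster into a combination of general clique inequalities. This amounts
to constructing a random set with given marginals and small pair
probabilities, a problem of the kind studied for point processes
in~\cite{KLS}. One step of the construction adapts the hard-core
thinning of Mat\'ern~\cite{Matern}. The second part shows that such a
dual solution can have a value comparable to the optimum. It follows the
scheme of Jain and Vazirani~\cite{JV}, a dual ascent followed by the
combination of two solutions, which was applied to min-sum clustering
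in~\cite{BCR,BOR}. Both steps have to be changed here, since we can
neither add clusters nor discard vertices.

Section~\ref{sec:relax} defines the relaxation and states the main
theorem. The random sets are constructed in Section~\ref{sec:random}.
Sections~\ref{sec:free} and~\ref{sec:fixed} contain the second part of
the proof. In Section~\ref{sec:generation} we show how to find the
useful inequalities in polynomial time. Section~\ref{sec:comparison}
compares several families of inequalities.

\section{A linear relaxation with general clique inequalities}
\label{sec:relax}

Let $V=\{1,\dots,n\}$, let $E$ be the set of pairs of vertices, and let
$2\leq K\leq n-1$. The weights satisfy $d_{u,v}=d_{v,u}\geq0$ and
$d_{v,v}=0$. Unless stated otherwise, $d$ is a \textit{$\rho$-metric}
for some $\rho\geq1$, which means that
\[
d_{u,v}\leq\rho\,(d_{u,w}+d_{w,v})\qquad\forall u,v,w\in V.
\]
Metrics have $\rho=1$, squared Euclidean distances have $\rho=2$, and
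the $p$-th power of a metric ($p\geq1$) has $\rho=2^{p-1}$. Distinct
vertices may be at distance zero.

For $S,T\subseteq V$, let $E(S)$ be the set of pairs inside $S$, let
$d(S)=\sum_{uv\in E(S)}d_{u,v}$, and let
$d(S,T)=\sum_{u\in S}\sum_{v\in T}d_{u,v}$. We write $d(u,T)$ for
$d(\{u\},T)$. For vectors $\alpha\in\mathbb R^V$ and $x\in\mathbb R^E$,
the expressions $\alpha(S)$ and $x(E(S))$ denote sums of components.
Finally, $(s)_+=\max(s,0)$. Summing the defining inequality of a
$\rho$-metric gives, for all $u,v\in V$ and $S\subseteq V$,
\begin{align}
d(S)&\leq\rho\,|S|\,d(v,S),\label{eq:b1}\\
|S|\,d_{u,v}&\leq\rho\,\bigl(d(u,S)+d(v,S)\bigr),\label{eq:b2}\\
d(u,S)&\leq\rho\,\bigl(|S|\,d_{u,v}+d(v,S)\bigr).\label{eq:b3}
\end{align}

A partition $\pi$ of $V$ has $|\pi|$ nonempty clusters and cost
$d(\pi)=\sum_{S\in\pi}d(S)$. Let $\opt_k$ be the least cost of a
partition with $k$ clusters. Splitting a cluster does not increase the
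cost, so $\opt_k$ is nonincreasing in $k$, and $\opt_n=0$.

The edge variable $x_{u,v}$ is $1$ when $u$ and $v$ are in the same
cluster and $0$ otherwise. A cluster which contains $s$ vertices of a
set $Z$ contains at least $s-1$ edges of $E(Z)$. Hence every
$K$-partition satisfies
\begin{equation}
x(E(Z))\geq|Z|-K.\label{eq:clique}
\end{equation}
For $K+1\leq|Z|\leq2K$ this is the general clique inequality
of~\cite{CR}. For larger sets it is implied by that inequality. We study
the relaxation
\[
(L_K)\left\{
\begin{array}{ll}
\min\ d^Tx=\displaystyle\sum_{uv\in E}d_{u,v}x_{u,v}\\[3mm]
x(E(Z))\geq|Z|-K&\forall Z\subseteq V,\ K+1\leq|Z|\leq2K-1\\[1mm]
x_{u,v}\geq0&\forall uv\in E
\end{array}\right.
\]
and denote its value by $\lp_K$.

\begin{theorem}
\label{th:main}
Let $\gamma=640\,000\,\rho^{10}$. For all $n$, all $K\in\{2,\dots,n-1\}$
and every $\rho$-metric $d$,
\[
\lp_K\leq\opt_K\leq\gamma\,\lp_K.
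\]
\end{theorem}

The same bound then holds for every valid relaxation which contains the
constraints of $(L_K)$, with or without representative variables. The
proof is completed in Section~\ref{sec:fixed}. We first remove the
restriction on $|Z|$.

\begin{lemma}
\label{le:sizes}
A feasible solution of $(L_K)$ satisfies~\eqref{eq:clique} for every
$Z\subseteq V$.
\end{lemma}

\begin{proof}
Let $z=|Z|$. The case $z\leq K$ follows from $x\geq0$. If $z\geq2K$, we
average~\eqref{eq:clique} over the subsets of $Z$ of size $2K-1$ and get
\[
x(E(Z))\geq\frac{z(z-1)}{2(2K-1)}
=z-K+\frac{(z-2K)(z-2K+1)}{2(2K-1)}\geq z-K.\qedhere
\]
\end{proof}

A pair $(\alpha,\lambda)\in\mathbb R_+^V\times\mathbb R_+$ is called
\textit{admissible} if
\[
\alpha(S)\leq\lambda+d(S)\qquad\forall S\subseteq V.
\]
These are the dual solutions of the relaxation with one variable per
cluster. The \textit{value} of the pair is $\alpha(V)-\lambda K$.
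Summing over the clusters of an optimal partition shows that this value
is at most $\opt_K$.

\section{Random sets with prescribed marginals}
\label{sec:random}

Suppose that a random set $Z$ contains each vertex $v$ with probability
$\alpha_v$ and each pair $uv$ with probability at most $d_{u,v}$. The
second Bonferroni inequality gives $\alpha(S)-d(S)\leq1$ for all $S$. We
prove that this necessary condition is sufficient up to a constant.

\begin{theorem}
\label{th:random}
If $(\alpha,1)$ is admissible, there exists a random set $Z\subseteq V$
such that
\[
\Pr[v\in Z]=\alpha_v\quad\forall v\in V,\qquad
\Pr[u,v\in Z]\leq640\rho^2\,d_{u,v}\quad\forall uv\in E.
\]
\end{theorem}

\begin{remark}
Some hypothesis on $d$ is needed. Let $d$ be $0$ on the edges of a graph
$H$ and $n$ on the other pairs. Admissibility then means that $\alpha$
satisfies the clique constraints of $H$, and the conclusion means that
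$\alpha$ is in the stable set polytope of $H$. The implication holds for
all $\alpha$ exactly when $H$ is perfect~\cite{Chvatal}.
Theorem~\ref{th:random} can thus be read as a perfectness property of
metrics.
\end{remark}

No constant factor can be lost on the marginals, because $K$ will be
subtracted from their sum. We build $Z$ in several stages, each of which
raises the marginals by an exact amount. The next lemma describes one
stage.

\begin{lemma}
\label{le:step}
Let $M>0$, let $0\leq a\leq a'$ be two vectors of $\mathbb R^V$, and let
$h=a'-a$. Assume that every vertex $v$ with $h_v>0$ satisfies
\begin{equation}
\sum_{u\in V}(a'_u-Md_{u,v})_+\leq1.\label{eq:room}
\end{equation}
For these vertices put $U_v=1-\sum_{u\in V}(a_u-Md_{u,v})_+$ and
$q_v=h_v/U_v$. For the others put $q_v=0$. If a random set $Z$ satisfies
$\Pr[v\in Z]\leq a_v$ for all $v$, there exists a random set
$Z'\supseteq Z$ such that
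\begin{enumerate}[(i)]
\item $\Pr[v\in Z']=\Pr[v\in Z]+h_v$ for all $v\in V$;
\item $\Pr[u,v\in Z']\leq\Pr[u,v\in Z]+Md_{u,v}(q_u+q_v)$ for all
$uv\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only vertices $v$ with $h_v>0$ can be added, and we may assume that
there is one. Such a vertex has to pass two independent tests.

Given $Z$, draw for each $u\in Z$ an independent mark $\xi_u$, uniform
in $(0,a_u]$. For $s\geq0$ we have
\[
\Pr[u\in Z,\ \xi_u>s]\leq(a_u-s)_+,\qquad
\Pr[u\in Z,\ \xi_u\leq s]\leq\min(a_u,s).
\]
Let $A_v$ be the event that $\xi_u\leq Md_{u,v}$ for all $u\in Z$, and
let $p_v=\Pr[A_v]$. The union bound gives $p_v\geq U_v$. Since
$d_{v,v}=0$, the event $A_v$ implies $v\notin Z$.

For the second test, consider the disjoint intervals
$I_u=\{u\}\times(a_u,a'_u]$, $u\in V$. Their points $(u,\xi)$ such that
$\xi>Md_{u,v}$ form a set which contains $I_v$ and has length
\[
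H_v=\sum_{u\in V}\bigl((a'_u-Md_{u,v})_+-(a_u-Md_{u,v})_+\bigr).
\]
By~\eqref{eq:room}, $0<h_v\leq H_v\leq U_v\leq p_v$. We extend this set
with a new interval of length $p_v-H_v$, used for $v$ only, and obtain a
set $\Omega_v$ of length $p_v$. Draw an infinite sequence of independent
uniform points in the union of all the intervals, independently of $Z$
and of the marks. The \textit{deciding point} of $v$ is the first point
of the sequence in $\Omega_v$. Let $F_v$ be the event that it lies in
$I_v$, so that $\Pr[F_v]=h_v/p_v\leq q_v$.

The set $Z'$ is obtained by adding to $Z$ each $v$ for which $A_v$ and
$F_v$ both occur. This has probability $p_v\cdot h_v/p_v$, which
proves~(i).

Let us say that $v$ \textit{follows} $u$ if $v$ is added and one of the
two cases below occurs.
\begin{itemize}
\item The vertex $u$ is in $Z$. Then $\xi_u\leq Md_{u,v}$ and $F_v$
occurs. This has probability at most $\min(a_u,Md_{u,v})\,q_v$.
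\item The vertex $u$ is added, and its deciding point comes before that
of $v$. The deciding point of $u$ then lies in
$G=I_u\setminus\Omega_v$, a set of length $g\leq(Md_{u,v}-a_u)_+$. Hence
$A_v$ occurs, the sequence visits $G$ before $\Omega_v$, and its first
point in $\Omega_v$ is in $I_v$. These three events occur together with
probability
\[
p_v\cdot\frac{g}{g+p_v}\cdot\frac{h_v}{p_v}\leq g\,q_v .
\]
\end{itemize}
Therefore $v$ follows $u$ with probability at most $Md_{u,v}q_v$. If the
pair $uv$ is contained in $Z'$ but not in $Z$, one of its vertices
follows the other. This proves~(ii).
\end{proof}

It remains to choose the stages so that each vertex takes part in at
most two of them, with $Mq_v$ bounded. In the rest of this section,
$(\alpha,1)$ is admissible and $m$ ranges over $1,2,4,\dots$

An \textit{$m$-group} is a set of $m$ vertices for which there exists a
center $c\in V$ such that $10\rho^2m\,d_{u,c}\leq\alpha_u$ for every $u$
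in the set. Every singleton is a $1$-group, and any $m'$ vertices of a
group form an $m'$-group. A vertex of a group is \textit{lowest} if it
minimizes $\alpha$ in the group. Let $m_v$ be the largest $m$ such that
$v$ is a lowest vertex of some $m$-group. Then $v$ is a lowest vertex of
an $m$-group if and only if $m\leq m_v$.

In the next lemma, $\beta^m_v$ is the part of $\alpha_v$ which is kept
for stage $m$ and the later stages.

\begin{lemma}
\label{le:reserve}
For each $m$ there exists a vector $\beta^m$ with
$0\leq\beta^m\leq\alpha$ such that, with $M=20\rho^2m$:
\begin{enumerate}[(i)]
\item $\beta^m_v=\alpha_v$ if $m\leq m_v$, and $\beta^m_v=0$ if
$m\geq4m_v$;
\item if $\beta^m_v>0$, there is a set $Q$ with
$m/4\leq|Q|\leq\lceil m/2\rceil$ in which every vertex $u$ satisfies
\[
\alpha_u\geq\beta^m_v,\qquad 5\rho m\,d_{u,v}\leq\alpha_u,\qquad
\beta^m_u+Md_{u,v}\geq\beta^m_v.
\]
\end{enumerate}
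\end{lemma}

\begin{proof}
For each $y$ with $m_y\geq m$, choose an $m$-group in which $y$ is
lowest. Sort it by nondecreasing $\alpha$, starting with $y$, and let
$T_y$ consist of its first $\lceil m/2\rceil$ vertices. Every $u\in T_y$
satisfies $m_u\geq m/2$. Indeed, if $m\geq2$, it is lowest in the group
formed by itself and the last $m/2-1$ vertices. If $c$ is the center of
the chosen group, we also have
\begin{equation}
d_{u,y}\leq\rho\,(d_{u,c}+d_{c,y})
\leq\frac{\alpha_u+\alpha_y}{10\rho m}\leq\frac{\alpha_u}{5\rho m}
\qquad\forall u\in T_y.\label{eq:group}
\end{equation}
Let $T^0_y=\{u\in T_y: Md_{u,y}\leq\alpha_y\}$, which contains $y$. Put
$R_y=T^0_y$ if $|T^0_y|\geq m/4$, and $R_y=\{y\}$ otherwise. Define
\[
\beta^m_v=\max\{\alpha_y: m_y\geq m,\ v\in R_y\},
\]
with the value $0$ if there is no such $y$. Since $y\in R_y\subseteq
T_y$, we get $\beta^m\leq\alpha$ and~(i). To prove~(ii), take $y$ such
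that $v\in R_y$ and $\beta^m_v=\alpha_y$. All vertices $u\in T_y$
satisfy $\alpha_u\geq\alpha_y$.

\medskip
\textit{Case 1}: $|T^0_y|\geq m/4$. Take $Q=T^0_y=R_y$. For $u\in Q$ we
have $\beta^m_u\geq\alpha_y$. As $u$ and $v$ are both in $T^0_y$, we
also have $d_{u,v}\leq2\rho\alpha_y/M\leq\alpha_u/(5\rho m)$.

\medskip
\textit{Case 2}: $|T^0_y|<m/4$. Then $v=y$. Take
$Q=T_y\setminus T^0_y$, which has more than $m/4$ vertices. Each $u\in
Q$ satisfies~\eqref{eq:group} and $Md_{u,v}>\alpha_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
By Lemma~\ref{le:reserve}(i), $\beta^m$ is nonincreasing in $m$,
$\beta^1=\alpha$, and $\beta^m=0$ for $m>2n$. We start from
$Z=\emptyset$. For each $m\leq2n$, in increasing order, we apply
Lemma~\ref{le:step} with
\[
M=20\rho^2m,\qquad a=\alpha-\beta^m,\qquad a'=\alpha-\beta^{2m}.
\]
Let us fix a stage $m$ and a vertex $v$ with $h_v>0$. We have to
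check~\eqref{eq:room} and to bound $Mq_v$. Admissibility
and~\eqref{eq:b1} give
\begin{equation}
\sum_{u\in T}\bigl(\alpha_u-\rho\,|T|\,d_{u,v}\bigr)\leq1
\qquad\forall T\subseteq V.\label{eq:star}
\end{equation}

Let $S=\{u: a'_u>Md_{u,v}\}$. Any $2m$ vertices of $S$ would form a
$2m$-group with center $v$. A lowest vertex $u$ of that group would have
$m_u\geq2m$, hence $a'_u=0$, which contradicts $u\in S$. Thus
$|S|\leq2m-1$, and~\eqref{eq:star} with $T=S$ implies~\eqref{eq:room}.

Since $\beta^m_v\geq h_v>0$, Lemma~\ref{le:reserve}(ii) provides a set
$Q$, and $|S\cup Q|\leq5m/2$. Let $L=5\rho m/2$ and note that
$L\leq M/2$. The terms $(a_u-Md_{u,v})_+$ vanish outside $S$. Therefore
\eqref{eq:star} with $T=S\cup Q$ yields
\begin{align*}
U_v&\geq\sum_{u\in S\cup Q}
\bigl(\alpha_u-Ld_{u,v}-(a_u-Md_{u,v})_+\bigr)\\
&=\sum_{u\in S\cup Q}
\min\bigl(\alpha_u-Ld_{u,v},\ \beta^m_u+(M-L)d_{u,v}\bigr).
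\end{align*}
The term of a vertex of $S$ is nonnegative. The term of a vertex of $Q$
is at least $\beta^m_v/2$, by Lemma~\ref{le:reserve}(ii). Hence
$U_v\geq mh_v/8$ and $Mq_v\leq160\rho^2$.

After the last stage the marginals are equal to $\alpha$. A vertex $v$
has $h_v>0$ only in the stages $m=m_v$ and $m=2m_v$. Summing
Lemma~\ref{le:step}(ii) over the stages gives
$\Pr[u,v\in Z]\leq4\cdot160\rho^2d_{u,v}$.
\end{proof}

\section{Partitions with a free number of clusters}
\label{sec:free}

We now look for an admissible pair of large value. In this section the
number of clusters is free and each cluster has a price $\lambda$.

\begin{theorem}
\label{th:free}
For every $\lambda>0$ there exist an admissible pair $(\alpha,\lambda)$
and a partition $\pi$ such that
$d(\pi)\leq50\rho^5\bigl(\alpha(V)-\lambda|\pi|\bigr)$.
\end{theorem}

The vector $\alpha$ is defined by a dual ascent. At time $t=0$ all the
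vertices are active. An active vertex has $\alpha_v=t$, and a frozen
vertex keeps its value. A set $S$ is \textit{tight} if
$\alpha(S)=\lambda+d(S)$. We maintain a list $S_1,S_2,\dots$ of tight
sets and apply the following rules, always giving priority to the first.
\begin{enumerate}[(a)]
\item If an active vertex $y$ and a listed set $S_i$ satisfy
$d(y,S_i)\leq3\rho^2t$, freeze $y$ and give it the \textit{label} $i$.
\item If a tight set contains an active vertex, append it to the list,
say as $S_i$, and put $t_i=t$. Freeze its active vertices and give them
the label $i$.
\end{enumerate}
When no rule applies, $t$ increases until one does. The pair
$(\alpha,\lambda)$ remains admissible and the listed sets remain tight.
All vertices are frozen by time $\lambda$, since an active singleton is
then tight. We obtain sets $S_1,\dots,S_p$ and times
$0<t_1\leq\dots\leq t_p$. A vertex $y$ with label $i$ has
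$\alpha_y\geq t_i$.

\begin{lemma}
\label{le:ascent}
The following properties hold.
\begin{enumerate}[(i)]
\item Each $v\in S_i$ has a label at most $i$ and satisfies
$d(v,S_i)\leq\alpha_v\leq t_i$.
\item If $i<j$ and $S_i\cap S_j\neq\emptyset$, then $|S_j|<|S_i|$.
\item If $y$ has label $i$, $j\geq i$ and $S_i\cap S_j\neq\emptyset$,
then $d(y,S_j)\leq5\rho^4\alpha_y$. If in addition $y\in S_i$, then
$d(y,S_j)\leq3\rho^2\alpha_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All the vertices of $S_i$ are frozen as soon as $S_i$ is listed.
Subtracting the admissibility constraint of $S_i\setminus\{v\}$ from the
tight constraint of $S_i$ gives $\alpha_v\geq d(v,S_i)$.

(ii) Let $v\in S_i\cap S_j$, and let $y\in S_j$ be active just before
$S_j$ is listed. If $|S_i|\leq|S_j|$, then~\eqref{eq:b2} and (i) give
$|S_i|d_{y,v}\leq|S_j|d_{y,v}\leq2\rho t_j$. By~\eqref{eq:b3},
$d(y,S_i)\leq3\rho^2t_j$. Rule~(a) would then have been applied to $y$
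first, a contradiction.

(iii) Let $v\in S_i\cap S_j$. We have $\alpha_v\leq t_i\leq\alpha_y$ and
$|S_j|\leq|S_i|$. Inequalities~\eqref{eq:b3} and~\eqref{eq:b2} give
\[
d(y,S_j)\leq\rho\,\bigl(|S_i|d_{y,v}+\alpha_y\bigr)
\leq\rho^2\bigl(d(y,S_i)+2\alpha_y\bigr).
\]
It remains to note that $d(y,S_i)\leq3\rho^2\alpha_y$ in all cases, and
that $d(y,S_i)\leq\alpha_y$ if $y\in S_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
A \textit{box} is a pair $(S,Y)$, where the \textit{base} $S$ is a
listed set and $Y$ is a set of \textit{guests}. Several boxes may have
the same base. A vertex is \textit{covered} if it is a guest or lies in
a base. We start with no box and perform the rounds $i=p,p-1,\dots,1$.
During round $i$, a box $(S,Y)$ is \textit{available} if
\[
S\cap S_i\neq\emptyset\qquad\text{and}\qquad\alpha(Y)<2|S|\,t_i.
\]
Round $i$ has two steps.
\begin{enumerate}
\item Consider in turn each uncovered vertex $y\notin S_i$ with label
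$i$. If no box is available, create a box $(S_i,\emptyset)$. Then make
$y$ a guest of an available box.
\item Let $W\subseteq S_i$ be the set of vertices with label $i$ which
are still uncovered. If $W\neq\emptyset$, add all of $W$ to the guests
of one available box or, if there is none, create a box
$(S_i,\emptyset)$.
\end{enumerate}
At the end every vertex is covered. Moreover, no guest lies in a base.
Indeed, a guest with label $i$ is in no base when it is placed. A box
with base $S_i$ can be created afterwards only if this guest was placed
in step~1, and it is then outside $S_i$. The bases created in later
rounds contain only smaller labels.

\medskip
\textit{Cost of a box.} Suppose that $y$ is added in round $i$ to a box
whose current state is $(S,Y)$. All previous guests $z$ have
$\alpha_z\geq t_i$. Availability thus gives $|Y|<2|S|$ and
$\alpha(Y)<2|S|\alpha_y$. By~\eqref{eq:b2} and
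Lemma~\ref{le:ascent}(iii),
\begin{align*}
d(y,S\cup Y)&\leq d(y,S)+\frac{\rho}{|S|}\sum_{z\in Y}
\bigl(d(y,S)+d(z,S)\bigr)\\
&\leq3\rho\,d(y,S)+10\rho^5\alpha_y.
\end{align*}
In step~1 this is at most $25\rho^5\alpha_y$. In step~2, with $Y$ taken
before the addition of $W$, it is at most $19\rho^5\alpha_y$, and the
edges inside $W$ cost at most $d(y,S_i)\leq\alpha_y$ more for each $y\in
W$. Hence every final box satisfies
\begin{equation}
d(S\cup Y)\leq d(S)+25\rho^5\alpha(Y).\label{eq:box}
\end{equation}

\textit{Overlap of the bases.} For a final box $(S,Y)$, let $R$ be the
set of vertices of $S$ which lie in the base of a box created later.
Assume that $R\neq\emptyset$, and consider the first later box whose
base meets $S$. If it is created in round $i$, our box is not available
at that moment, so $\alpha(Y)\geq2|S|t_i$. Each $v\in R$ lies in a set
$S_j$ with $j\leq i$, so $\alpha_v\leq t_i$. In all cases we obtain
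$\alpha(R)\leq\alpha(Y)/2$.

The sets $(S\setminus R)\cup Y$, one for each box, are nonempty and form
a partition $\pi$. As the bases are tight, \eqref{eq:box} gives
\[
\alpha(V)\geq\sum_{(S,Y)}\Bigl(\lambda+d(S)+\frac{\alpha(Y)}2\Bigr)
\geq\lambda|\pi|+\frac{d(\pi)}{50\rho^5}.\qedhere
\]
\end{proof}

\section{Partitions with $K$ clusters}
\label{sec:fixed}

To return to exactly $K$ clusters, we show that $\opt_k$ is a convex
function of $k$ up to a constant factor.

\begin{theorem}
\label{th:convex}
Let $\A$ and $\B$ be two partitions with $|\A|<K<|\B|$, and let
$\sigma$ satisfy $K=\sigma|\A|+(1-\sigma)|\B|$. Then
\[
\opt_K\leq20\rho^3\bigl(\sigma\,d(\A)+(1-\sigma)\,d(\B)\bigr).
\]
\end{theorem}

We regard the clusters of $\A$ and $\B$ as $|\A|+|\B|$ distinct
\textit{nodes}, and order them by nondecreasing size, with ties broken
arbitrarily. Each vertex $v$ belongs to two nodes. Let $X(v)$ be the
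later one and $P(v)$ the earlier one. The sets $W_X=\{v: X(v)=X\}$ are
disjoint and cover $V$.

For each node $X$ with $W_X\neq\emptyset$, choose a vertex $r_X\in W_X$
and call $p(X)=P(r_X)$ the \textit{parent} of $X$. A parent precedes its
child and belongs to the other partition. The edges between the nodes
and their parents therefore form a forest with sides $\A$ and $\B$. For
each node $P$ put
\[
\widehat P=P\cup\bigcup_{X:\,p(X)=P}W_X.
\]

\begin{lemma}
\label{le:parents}
The vertices $r_X$ can be chosen so that
$\sum_Pd(\widehat P)\leq10\rho^3\bigl(d(\A)+d(\B)\bigr)$.
\end{lemma}

\begin{proof}
Choose them independently and uniformly. For $v\in V$ put
\[
g_v=d(v,X(v)),\qquad\ell_v=d(v,P(v)),\qquad
e_v=\frac{|P(v)|\;d(v,W_{X(v)})}{|W_{X(v)}|}.
\]
Then $g(V)+\ell(V)=2(d(\A)+d(\B))$. Since $|P(v)|\leq|X(v)|$,
inequality~\eqref{eq:b2} gives, for each nonempty $W_X$,
\[
e(W_X)\leq\frac{\rho}{|W_X|}\sum_{u\in W_X}\sum_{v\in W_X}(g_u+g_v)
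=2\rho\,g(W_X).
\]
Hence $e(V)\leq2\rho\,g(V)$. The quantity $\sum_Pd(\widehat P)$ is at
most
\[
\sum_Pd(P)+\sum_Xd(W_X)+\sum_Xd(W_X,p(X))
+\sum_{\substack{\{X,X'\}\\p(X)=p(X')}}d(W_X,W_{X'}).
\]
The first sum equals $(g(V)+\ell(V))/2$ and the second is at most
$g(V)/2$.

If $r_X=v$, then $d(W_X,p(X))\leq\rho\,|W_X|\,(e_v+\ell_v)$, as we see
by passing through $v$. The expectation of the third sum is thus at most
$\rho\,(e(V)+\ell(V))$.

If $X\neq X'$, $r_X=u$, $r_{X'}=v$ and $P(u)=P(v)=P$, we pass through
$u$ and $v$ and get
\[
d(W_X,W_{X'})\leq\rho^2\,|W_X|\,|W_{X'}|
\Bigl(\frac{e_u}{|P|}+d_{u,v}+\frac{e_v}{|P|}\Bigr).
\]
This choice of $u$ and $v$ has probability $1/(|W_X||W_{X'}|)$, and for
a given $u$ the vertex $v$ must lie in $P(u)$. The expectation of the
fourth sum is thus at most $\rho^2(e(V)+\ell(V)/2)$.

The total expectation is at most $\rho^3(5g(V)+2\ell(V))$, which proves
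the lemma.
\end{proof}

For $\B'\subseteq\B$, let $\Gamma(\B')$ be the set of its neighbors in
the forest. We call $\B'$ \textit{reducible} if $|\Gamma(\B')|<|\B'|$.

\begin{lemma}
\label{le:forest}
Every forest with sides $\A$ and $\B$ has at least $(|\B|-|\A|)/2$
pairwise disjoint reducible sets.
\end{lemma}

\begin{proof}
We use induction on the number of nodes, the empty forest being trivial.
Each of the following operations preserves the neighborhoods of the
remaining nodes of $\B$, and the induction hypothesis then gives the
result.
\begin{itemize}
\item Delete an isolated node of $\A$.
\item Delete a leaf in $\A$ together with its neighbor.
\item Take an isolated node of $\B$ as a reducible set and delete it.
\item Take two leaves in $\B$ with a common neighbor as a reducible set
and delete them.
\end{itemize}
If none of them applies, consider a longest path. It ends in a leaf
$B\in\B$, whose neighbor $A$ has exactly one other neighbor $B'$. Delete
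$A$ and $B$ and apply the induction hypothesis. If one of the resulting
sets contains $B'$, add $B$ to it. This set gains one element and one
neighbor, and the other sets are not affected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
If $\sigma>1/3$, then $\opt_K\leq d(\A)\leq3\sigma\,d(\A)$. Assume now
that $\sigma\leq1/3$, and fix the forest of Lemma~\ref{le:parents}.

Consider each node $P$ and each pair $uv\in E(\widehat P)$, except when
$P\in\B$ and $u,v\in P$. At least one of $u$ and $v$ lies in a node of
$\B$ different from $P$. We charge $d_{u,v}$ to one such node. The total
charge is at most $10\rho^3(d(\A)+d(\B))$.

Let $s=|\B|-K=\sigma(|\B|-|\A|)$. Among the sets given by
Lemma~\ref{le:forest}, take the $s$ sets of least charge, and let $\B'$
be their union. Then $|\B'|-|\Gamma(\B')|\geq s$, and $\B'$ bears at
most a fraction $2\sigma$ of the total charge.

Call \textit{open} the nodes of $(\B\setminus\B')\cup\Gamma(\B')$. There
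are at most $K$ of them, and every edge of the forest has an open end.
We assign each vertex $v$ to its node in $\B$ if this node is open.
Otherwise we assign it to an open node among $X(v)$ and $p(X(v))$. In
both cases a vertex assigned to $P$ lies in $\widehat P$.

Suppose that $u$ and $v$ are both assigned to $P$. Either $P\in\B$ and
$u,v\in P$, or $d_{u,v}$ was charged for $P$ to a node of $\B$ which one
of the two vertices has left. Such a node is in $\B'$. We have thus
built a partition with at most $K$ clusters and cost at most
\[
d(\B)+20\rho^3\sigma\bigl(d(\A)+d(\B)\bigr).
\]
The result follows, since $1+20\rho^3\sigma\leq20\rho^3(1-\sigma)$.
\end{proof}

\begin{lemma}
\label{le:pair}
If $\opt_K>0$, there exists an admissible pair with $\lambda>0$ and
\[
\alpha(V)-\lambda K\geq\max\Bigl(\lambda,\ \frac{\opt_K}{1000\rho^8}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $f$ be the largest convex function on $[1,n]$ such that
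$f(k)\leq\opt_k$ for all integers $k$. It is nonnegative and linear
between consecutive integers, and $f(n)=0$. The point $(K,f(K))$ is a
convex combination of at most two points $(k,\opt_k)$, so
Theorem~\ref{th:convex} gives $f(K)\geq\opt_K/(20\rho^3)>0$.

Let $\mu=f(K)-f(K+1)$. By convexity, $0<\mu\leq f(K)$ and
$\opt_k+\mu(k-K)\geq f(K)$ for all $k$. Theorem~\ref{th:free} with
$\lambda=\mu/(50\rho^5)$ yields
\[
50\rho^5\bigl(\alpha(V)-\lambda K\bigr)\geq d(\pi)+\mu(|\pi|-K)\geq f(K).
\]
Both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The inequality $\lp_K\leq\opt_K$ holds because~\eqref{eq:clique} is
valid. For the other one, we may assume that $\opt_K>0$. Take the pair
of Lemma~\ref{le:pair} and apply Theorem~\ref{th:random} to the vector
$\alpha/\lambda$ and the $\rho$-metric $d/\lambda$. Let $x$ be feasible
for $(L_K)$. By Lemma~\ref{le:sizes},
\[
\frac{640\rho^2}{\lambda}\,d^Tx\ \geq\ \mathbb E\bigl[x(E(Z))\bigr]
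\ \geq\ \mathbb E\bigl[|Z|\bigr]-K\ =\ \frac{\alpha(V)-\lambda K}{\lambda}.
\]
Hence $d^Tx\geq\opt_K/(640\,000\,\rho^{10})$.
\end{proof}

\section{Generation of the inequalities}
\label{sec:generation}

Separating the constraints of $(L_K)$ is NP-hard: if $x$ is the
incidence vector of a graph, some constraint is violated exactly when
this graph has a stable set of size $K+1$. A heuristic is used for this
purpose in~\cite{AKP}. Our proof gives a way to select the inequalities
in advance.

\begin{theorem}
\label{th:generation}
Let $\rho$ be a fixed rational number. Given a rational $\rho$-metric
and $K$, one can compute in randomized polynomial time a family
$\mathcal Z$ of subsets of $V$ such that, with probability at least
$1/2$,
\[
\min\bigl\{d^Tx: x\geq0,\ x(E(Z))\geq|Z|-K\ \ \forall Z\in\mathcal Z\bigr\}
\geq\frac{\opt_K}{8\rho\gamma}.
\]
\end{theorem}

\begin{proof}
We first maximize $\alpha(V)-\lambda K$ subject to $\alpha\geq0$,
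$\lambda\geq0$, $\alpha(V)\geq\lambda(K+1)$ and
\begin{equation}
\alpha(S)\leq\lambda+\tfrac12|S|\,d(c,S)
\qquad\forall c\in V,\ \forall S\subseteq V.\label{eq:center}
\end{equation}
For fixed $c$ and $|S|$, a most violated constraint is found by sorting
the numbers $\alpha_v-|S|d_{c,v}/2$. This linear program is therefore
solvable in polynomial time by the ellipsoid method~\cite{GLS}.
Averaging~\eqref{eq:center} over $c\in S$ shows that its solutions are
admissible. Conversely, by~\eqref{eq:b1}, the pair of
Lemma~\ref{le:pair} divided by $2\rho$ is a solution. The optimal value
$\Delta$ thus satisfies $\opt_K/(2000\rho^9)\leq\Delta\leq\opt_K$. If
$\Delta=0$, the empty family is suitable. Otherwise $\lambda>0$, because
$\alpha_v\leq\lambda$ for all $v$. We rescale $d$ and $\alpha$ so that
$\lambda=1$, and then $\Delta=\alpha(V)-K\geq1$.

We now simulate the stages of Theorem~\ref{th:random}, of which there
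are at most $n$. The groups, and hence the vectors $\beta^m$, are found
by trying every center. Let $\eta=1/(2n^2)$ and $\varepsilon=\eta/n$. We
maintain a list of $N$ sets, all empty at first. In each stage, let $Z$
be uniform in the current list, and replace the list by $N$ independent
samples of the set $Z'$ of Lemma~\ref{le:step}. Then delete each vertex
$v$ from as few sets as needed to make its frequency at most $a'_v$. The
lemma thus applies again in the next stage.

A sample of $Z'$ can be drawn in polynomial time. The number $p_v$ is
the average over the list of $\prod_{u\in Z}\min(1,Md_{u,v}/a_u)$. A
mark matters only through its position among $n$ thresholds. The sets
$I_v$ and $\Omega_v$ cut the intervals into $O(n^2)$ cells, and the
sequence of points matters only through the order of its first visits to
the cells. This order is obtained by drawing the cells without
replacement, with probabilities proportional to their lengths.

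By Hoeffding's inequality~\cite{Hoeffding}, the frequency of an event in
$N$ samples differs from its probability by more than $\varepsilon$ with
probability at most $2\exp(-2N\varepsilon^2)$. For a suitable
$N=O(n^6\log n)$ with $N\geq1/\varepsilon$, with probability at least
$1/2$, this happens for no vertex and no pair in any stage. Each stage
then adds at most $\varepsilon$ to the error. In the final list, each
vertex $v$ has frequency at least $\alpha_v-\eta$, and each pair $uv$
has frequency at most $640\rho^2d_{u,v}+\eta$.

Finally, for each pair with $640\rho^2d_{u,v}<\eta$, we delete one of
its vertices from every set which contains both. The average size
decreases by at most $n(n-1)\eta$. Let $\mathcal Z$ be the resulting
list. Every pair now has frequency at most $1280\rho^2d_{u,v}$, and the
average of $|Z|-K$ is at least $\Delta-n^2\eta\geq\Delta/2$. Averaging
the inequalities of $\mathcal Z$ gives
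$1280\rho^2d^Tx\geq\Delta/2$, which proves the theorem.
\end{proof}

\section{Comparison with other families of inequalities}
\label{sec:comparison}

In this section the weights are metric unless stated otherwise. The
results are collected in Table~\ref{tab:gaps}.

\begin{table}[h]
\centering
\begin{tabular}{p{8.6cm}l}
\toprule
\textbf{Constraints (with $x\geq0$)}&\textbf{Gap}\\\midrule
Formulation of~\cite{AKP} with all $2$-chorded cycle, $2$-partition,
strengthened triangle and paw inequalities&at least $n/(2K)$\\\midrule
Inequalities~\eqref{eq:clique} with $|Z|=K+1$&$\Theta(K)$\\\midrule
Inequalities~\eqref{eq:clique} with $|Z|=K+2^i<2K$, $i\geq0$&$O(1)$\\
\bottomrule
\end{tabular}
\caption{Worst-case integrality gaps for metric weights.}
\label{tab:gaps}
\end{table}

\subsection{Representative formulation}

The formulation of~\cite{AKP} has an additional variable $x_j\in[0,1]$,
which indicates whether $j$ is the smallest vertex of its cluster. Its
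constraints are the triangle inequalities
$x_{i,k}+x_{j,k}-x_{i,j}\leq1$ and
\begin{equation}
x_j+x_{i,j}\leq1\quad(i<j),\qquad x_j+\sum_{i<j}x_{i,j}\geq1,\qquad
\sum_{j\in V}x_j=K.\label{eq:rep}
\end{equation}
The $2$-chorded cycle and $2$-partition inequalities involve only edge
variables, and they are valid for partitions with any number of
clusters~\cite{GW}. The strengthened triangle inequalities and the paw
inequalities are, for distinct vertices,
\begin{align}
x_{s,t}+x_{s,t'}-x_{t,t'}+x_s&\leq1&&(t,t'<s),\label{eq:strength}\\
(x_{a,b}+x_b)+(x_{e,c}+x_c)+x_{b,c}-x_{a,c}&\leq2
&&(a<b,\ e<b,\ e<c).\label{eq:paw}
\end{align}

\begin{theorem}
Add to this formulation the inequalities~\eqref{eq:strength}
and~\eqref{eq:paw}, and all the inequalities in the edge variables which
are valid for all partitions of $V$. For unit weights, the resulting
linear relaxation has a gap of at least $n/(2K)$.
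\end{theorem}

\begin{proof}
For $j\leq K$ put $x_j=1$ and $x_{i,j}=0$ for all $i<j$. For $j>K$ put
$x_j=0$ and $x_{i,j}=1/(j-1)\leq1/2$ for all $i<j$. This point
satisfies~\eqref{eq:rep} and~\eqref{eq:strength}. In~\eqref{eq:paw} both
brackets are at most $1$. If $b,c\leq K$, then $x_{b,c}=0$. Otherwise
one bracket and $x_{b,c}$ are both at most $1/2$. Thus~\eqref{eq:paw}
holds.

The edge part of $x$ is the expectation of the following random
partition. Put $1,\dots,K$ in distinct clusters and draw $\theta$
uniformly in $[0,1]$. Each $j>K$ such that $\theta\leq K/(j-1)$ joins
one of these clusters, uniformly and independently. The other vertices
stay alone. For $i<j$ and $j>K$, the vertices $i$ and $j$ are together
with probability $\frac K{j-1}\cdot\frac1K$. Hence $x$ satisfies all the
remaining constraints.

The cost of $x$ is $n-K$. By convexity, a $K$-partition has at least
$n(n-K)/(2K)$ internal edges.
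\end{proof}

\subsection{Sizes of the cliques}

For $I\subseteq\{1,\dots,K-1\}$, let $(L_K^I)$ be obtained from $(L_K)$
by keeping only the sets $Z$ with $|Z|-K\in I$. If $1\notin I$, the gap
is infinite for $n=K+1$. If $1\in I$, let $t^-$ be the largest element
of $I$ which does not exceed $t$, and put
$\delta(I)=\max_{1\leq t\leq K-1}t/t^-$.

\begin{theorem}
If $1\in I$, the supremum of the gap of $(L_K^I)$ over all $n$ and all
metrics lies between $\delta(I)/4$ and $640\,000\,\delta(I)$.
\end{theorem}

\begin{proof}
Let $x$ be feasible for $(L_K^I)$. A set $Z$ of size $K+t$ contains a
set of size $K+t^-$, so $x(E(Z))\geq t^-$. Hence $\delta(I)\,x$ is
feasible for $(L_K)$, and Theorem~\ref{th:main} gives the upper bound.

For the lower bound, take $t\leq K-1$, $n=K+t$ and unit weights, so that
$\opt_K\geq t$. The vector whose components are all equal to
$t^-/\binom{K+1}2$ is feasible for $(L_K^I)$. Its cost is at most
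$t^-\binom{2K-1}2/\binom{K+1}2\leq4t^-$.
\end{proof}

The powers of two give $\delta(I)<2$. Conversely, consecutive elements
of $I\cup\{K\}$ have a ratio of at most $2\delta(I)$, so
$K\leq(2\delta(I))^{|I|}$. A bounded gap therefore requires
$\Omega(\log K)$ different sizes, and $O(\log K)$ sizes are enough.

\begin{remark}
Theorem~\ref{th:main} also applies to the standard semidefinite
relaxation~\cite{FJ}, whose relation to these inequalities was studied
by Eisenbl\"atter~\cite{Eis}. That relaxation requires that $x\geq0$ and
that the matrix $(Kx_{u,v}-1)_{u,v}$, with $x_{v,v}=1$, be positive
semidefinite. Summing its entries over $Z\times Z$ gives
$2x(E(Z))\geq|Z|(|Z|-K)/K$. Hence $2x$ is feasible for $(L_K)$, and the
gap is at most $2\gamma$.
\end{remark}

\begin{remark}
The constant of Theorem~\ref{th:main} has to depend on $\rho$. Take
$n=5$ and $K=2$, with weight $1/(2\rho)$ on the edges of a $5$-cycle and
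weight $1$ elsewhere. This is a $\rho$-metric. The incidence vector of
the cycle is feasible for $(L_2)$ and costs $5/(2\rho)$, whereas
$\opt_2\geq1$.
\end{remark}

\bigskip
\noindent\textbf{Conclusion}

For metric weights and their fixed powers, the general clique
inequalities determine the optimal value of the $K$-partitioning problem
up to a constant factor. A polynomial number of them is enough, and they
can be found without solving their separation problem. The other
families studied in~\cite{AKP} do not have this property, even when
taken together.

This is a worst-case statement with a large constant, and it does not
cover the non-metric random instances of~\cite{AKP}. The best possible
constant in Theorem~\ref{th:main} remains unknown. It would also be
useful to test the random sets of Section~\ref{sec:random} as a source
of cuts in a branch and cut algorithm.

\end{document}
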